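# On the optimal tradeoff of average service cost rate, average delay, and controller memory for the M/M/1 queue with an unknown arrival rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tradeoff between average service cost rate and average delay for a controlled M/M/1 queue whose arrival rate is only known to lie in an interval. The controller observes the queue length and has $m$ states of internal memory. The service cost function is increasing and has a continuous, positive second derivative. At every arrival rate in the interval, the stationary cost rate must be within $V$ of the minimum for that rate. We determine the order of the smallest worst-case stationary average delay as $V\downarrow0$, uniformly in $m$. If every customer must be admitted, it is
$$\Theta\Big(\frac1{\sqrt V}+\frac1{mV}\Big).$$
If a fixed positive fraction of the customers may be rejected, it is
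$$\Theta\Big(\log\frac1V+\frac{\log 2m}{m^2V}\Big).$$
The first terms are the familiar laws for a known arrival rate. For policies that depend only on the queue length, both laws deteriorate to $1/V$, and we find the exact constant. In both problems the known-rate order is recovered if and only if $m=\Omega(1/\sqrt V)$. The lower bound with admission control extends a theorem of Leighton and Rivest on finite-memory estimation to Markov chains with several entry states. Its proof uses a stable polynomial associated with spanning forests.

## 1 Introduction

We consider a single server queue in continuous time, in which a controller chooses the service rate and may reject customers. Serving at rate $\mu$ costs $c(\mu)$ per unit time, with $c$ strictly convex. A throughput of $r$ therefore costs at least $c(r)$, and the queue grows as the average cost approaches this value.

Vineeth and Mukherji [1] analysed this growth for the state dependent M/M/1 queue, in which all decisions are functions of the queue length. Let $V$ be the allowed excess cost. With service rate control alone, they proved that the average queue length is $\Omega(1/\sqrt V)$, and attained this up to a logarithmic factor. With admission control added and a linear utility, they obtained $\Theta(\log(1/V))$. The policies behind these upper bounds are built from the value of the arrival rate.

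We ask how far the same guarantees can be extended when one policy has to serve a whole interval $\Lambda$ of arrival rates. Let $\overline Q_\lambda(\gamma)$, $\overline C_\lambda(\gamma)$ and $\overline U_\lambda(\gamma)$ be the average queue length, service cost rate and throughput of a policy $\gamma$ when customers are offered at rate $\lambda$. Let $\rho\in(0,1]$ be the fraction that must be admitted. Our problem is

$$
\begin{aligned}
&\text{minimize}_\gamma\quad \sup_{\lambda\in\Lambda}\overline Q_\lambda(\gamma)\\
&\text{such that}\quad \overline U_\lambda(\gamma)\ge\rho\lambda\ \text{ and }\ \overline C_\lambda(\gamma)\le c(\rho\lambda)+V\quad\text{for all }\lambda\in\Lambda .
\end{aligned}
\tag{1}
$$

Policies may be randomized, need not be monotone, and may use $m$ memory states in addition to the queue length. The case $m=1$ is the state dependent M/M/1 queue.

As an example, take $c(\mu)=\mu^2$ on $[0,1]$ and $\rho=1$. If $\lambda=0.4$ is known, the service rates $\mu(q)=(0.4+\sqrt V)\,q/(q+2)$ meet the cost constraint with an average queue length of $1.2/\sqrt V$. If we only know that $\lambda\in[0.3,0.5]$, the optimal value of (1) for $m=1$ is $(0.08+o(1))/V$.

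### 1.1 Related work

The square-root law is due to Berry and Gallager [3], and the logarithmic law under packet dropping is due to Neely [6]. Their continuous time versions are in [1, 2]. For arrival rate control, Kim and Randhawa [9] obtained the analogous scaling up to a logarithmic factor. Qu and Varma [10] removed that factor and proved matching lower bounds for general queue length dependent policies. The lower bounds in these works concern a single known instance, so they do not measure the cost of not knowing the arrival rate.

Several algorithms work without this knowledge. Neely [4] obtained delay $\mathcal O(1/V)$ using the current queue lengths and channel states. The faster algorithms of [5, 6] also maintain virtual queues. Huang and Neely [7] showed that, under algorithms like that of [4], the backlog stays near a scaled Lagrange multiplier, so that the queue itself stores information about the traffic. Andrew, Lin and Wierman [8] studied the robustness of speed scaling in terms of the total cost, rather than the excess cost. We are not aware of an earlier lower bound that relates excess cost, delay and controller memory when the arrival rate is unknown.

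The closest work in method is that of Leighton and Rivest [11]. Using the Markov chain tree theorem, they proved that an $n$-state machine estimating the bias of a coin has worst-case mean square error $\Omega(1/n)$. Their argument covers a queue with a finite buffer. It does not cover a constraint on the *average* queue length, since the controller can then use arbitrarily long queues, provided it does so rarely. In fact the two constraints lead to different answers (Section 7.2).

Our lower bound for the average constraint uses results on stable polynomials from [14, 15]. Our constructions use rare randomized changes of memory state, as in Hellman and Cover [12], and Bernstein polynomials, as in the Bernoulli factory of Keane and O'Brien [13]. The policy with admission control is an instance of the binning idea of Wyner and Ziv [17].

### 1.2 Overview and contributions

Section 2 describes the model. Section 3 defines the two cases of (1), which we call $\mu$-CHOICE and $\lambda\mu$-CHOICE following [1], and gives two lemmas common to both.

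Section 4 determines the order of the optimal value for $\mu$-CHOICE (Proposition 4.3). Section 5 does so for $\lambda\mu$-CHOICE (Proposition 5.6), and its lower bound is the main technical result of the paper. Section 6 finds the exact constant for $m=1$ (Proposition 6.1).

Section 7 discusses consequences and limitations, and Section 8 summarizes the results. All proofs are in the appendix.

### 1.3 Notation and conventions

The symbols $\mathcal O$, $\Omega$ and $\Theta$ denote bounds that hold for all $m\ge1$ and all $0<V\le V_0$. Unless stated otherwise, $V_0$ and the implied constants depend only on $c$, $r_{max}$, $\Lambda$ and $\rho$. Logarithms are natural. We write $\mathbb E[Y;A]$ for $\mathbb E[Y\mathbf 1_A]$, and $|J|$ for the length of an interval $J$.

## 2 System model

Customers are offered according to a Poisson process of rate $\lambda\in\Lambda=[\lambda_1,\lambda_2]$, where $0<\lambda_1<\lambda_2$. Service rates are chosen from $[0,r_{max}]$, and we assume $\rho\lambda_2<r_{max}$. Throughout, $r=\rho\lambda$ denotes the required throughput. It ranges over $J=[r_1,r_2]=[\rho\lambda_1,\rho\lambda_2]$.

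We make one assumption on the cost.

**C1:** The function $c$ is twice continuously differentiable and strictly increasing on $[0,r_{max}]$, with $c(0)=0$ and $c''>0$ on $(0,r_{max}]$.

Let $D(\mu,r)=c(\mu)-c(r)-c'(r)(\mu-r)$. By C1 and compactness, there are constants $a_1,a_2>0$ such that
$$a_1(\mu-r)^2\le D(\mu,r)\le a_2(\mu-r)^2\qquad\text{for }\mu\in[0,r_{max}],\ r\in J. \tag{2}$$

The state of the system is $x=(q,i)$, where $q\in\mathbb Z_+$ is the number of customers and $i$ is the memory state. An *$m$-state policy* has at most $m$ memory states and specifies:

- an admission probability $p(x)\in[0,1]$;
- a service rate $\mu(x)\in[0,r_{max}]$, with $\mu(0,i)=0$;
- a distribution for the next memory state after an admission, a rejection, or a departure in state $x$.

We also allow spontaneous changes of the memory state, at bounded rates that depend on $x$. None of these quantities may depend on $\lambda$. A policy with $m=1$ is called *memoryless*.

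The state is a Markov chain in which $q$ changes by at most one at each jump. Each transition rate is a constant or a constant multiple of $r$, where transitions with different causes are kept separate. In particular, the communicating classes do not depend on $\lambda$.

## 3 Problem formulation

**Definition 3.1** (Stability and feasibility). A policy $\gamma$ is *stable* if its chain has a unique closed class $\mathcal R$, and this class is positive recurrent for every $\lambda\in\Lambda$. With expectations taken under the stationary distribution $\pi_\lambda$, we set
$$\overline Q_\lambda=\mathbb E Q,\qquad \overline C_\lambda=\mathbb E c(\mu),\qquad \overline U_\lambda=\lambda\,\mathbb E p,\qquad L(\gamma)=\sup_{\lambda\in\Lambda}\overline Q_\lambda .$$
A stable policy is *feasible* if it satisfies the constraints in (1). The infimum of $L(\gamma)$ over feasible $m$-state policies is denoted by $Q_m^*(V)$.

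The case $\rho=1$ is **$\mu$-CHOICE**, and the case $\rho<1$ is **$\lambda\mu$-CHOICE**. If $\Lambda$ were a single point, these would be the problems of the same names in [1], the second with linear utility.

A feasible policy has throughput in $[r_1,r_{max}]$. By Little's law, the optimal worst-case average delay of admitted customers therefore has the same order as $Q^*_m(V)$.

All our lower bounds start from the fact that the current service rate must be a good estimate of $r$. Put
$$\sigma=\sqrt{V/a_1}.$$

**Lemma 3.2.** For every feasible policy and every $\lambda\in\Lambda$, we have $\mathbb E D(\mu,r)\le V$ and $\mathbb E(\mu-r)^2\le\sigma^2$.

See Appendix A.1 for the proof.

For the upper bounds, we show that $m$ memory states can imitate a controller that knows $\lambda$ and chooses at random among $m$ fixed memoryless policies. Call a memoryless policy *regular* if $p(q)>0$ and $\mu(q+1)>0$ for all $q\ge0$, and $\limsup_{q}\lambda_2p(q)/\mu(q+1)<1$.

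**Lemma 3.3.** Let $\gamma_1,\dots,\gamma_m$ be regular memoryless policies with stationary distributions $\pi^i_\lambda$. Let $w_1,\dots,w_m$ be continuous non-negative functions on $\Lambda$ that sum to one. For every $\eta>0$ there is a stable $m$-state policy that uses the admission probabilities and service rates of $\gamma_i$ in memory state $i$, and satisfies
$$\sum_{q,i}(1+q)\,\big|\pi_\lambda(q,i)-w_i(\lambda)\pi^i_\lambda(q)\big|\le\eta\qquad\text{for all }\lambda\in\Lambda .$$

See Appendix A.2 for the proof.

## 4 Analysis of $\mu$-CHOICE

In this section $\rho=1$, so that $r=\lambda$.

### 4.1 Asymptotic lower bound

As in [1, Lemma 4.3], the balance equations limit the probability of any one queue length to $\mathcal O(\sqrt V)$. Each arrival rate then needs $\Omega(1/\sqrt V)$ states whose service rates are close to it. Counts of this kind are made for a single arrival rate in [2]. Here we add the observation that well separated arrival rates cannot share these states.

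**Lemma 4.1.** For $\mu$-CHOICE, every feasible $m$-state policy satisfies
$$4L(\gamma)+1\ \ge\ \max\Big\{\frac{\lambda_1}{2\sigma},\ \frac{\lambda_1|\Lambda|}{8m\sigma^2}\Big\}.$$

See Appendix A.3 for the proof.

### 4.2 Asymptotic behaviour of the tradeoff curve

To match this bound, we divide $\Lambda$ into $m$ intervals and serve each with rates of the form $\nu q/(q+k)$.

**Lemma 4.2.** For $\mu$-CHOICE, there is a feasible $m$-state policy with $L(\gamma)=\mathcal O\big(V^{-1/2}+(mV)^{-1}\big)$.

See Appendix A.4 for the proof. Together, the two lemmas give the following.

**Proposition 4.3.** For $\mu$-CHOICE under C1, uniformly in $m\ge1$,
$$Q^*_m(V)=\Theta\Big(\frac1{\sqrt V}+\frac1{mV}\Big).$$

## 5 Analysis of $\lambda\mu$-CHOICE

In this section $\rho<1$. A single queue length can now carry constant probability, so the count of Section 4.1 is no longer available.

### 5.1 Asymptotic lower bounds

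We first note that the logarithmic bound of [1, 6] holds for any amount of memory.

**Lemma 5.1.** Every feasible policy satisfies $2L(\gamma)+1\ge \log\big(r_1^2/(8\sigma^2)\big)\big/\log(2/\rho)$.

See Appendix A.5 for the proof.

For the second bound we cut the state space at queue length $2L(\gamma)$. We have no control over the chain above the cut, which may measure $\lambda$ with arbitrary precision. However, it can return below the cut through only $m$ states. This leads us to finite chains with several entry states.

A *killed chain* consists of a finite set $X$, an extra vertex $\partial$, and directed edges $e$ with rates $a_e>0$. Each edge goes from a vertex of $X$ to a different vertex of $X\cup\{\partial\}$. Parallel edges are allowed, and $\partial$ must be reachable from every vertex. Let $G(s,x)$ be the expected time spent at $x$ before reaching $\partial$, starting from $s$.

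For $S\subseteq X$, let $\mathcal F(S)$ be the collection of edge sets $F$ such that:

1. every vertex has at most one outgoing edge in $F$;
2. with directions ignored, $F$ is a forest on $X\cup\{\partial\}$, and each component contains exactly one vertex of $S\cup\{\partial\}$.

The vertices of $X$ without an outgoing edge are the *roots* of $F$, and they form the set $\operatorname{rt}(F)$. Every component has exactly one vertex without an outgoing edge, so $|\operatorname{rt}(F)|=|S|$. The roots need not belong to $S$. Write $a(F)=\prod_{e\in F}a_e$.

The next lemma says that one random forest accounts for all the entry states at once.

**Lemma 5.2.** Let $z_x>0$ for $x\in X$. Choose $F\in\mathcal F(S)$ with probability proportional to $a(F)\prod_{x\in\operatorname{rt}(F)}z_x$. Then, for every $s\in S$ and $x\in X$,
$$\Pr\{x\in\operatorname{rt}(F)\}\ \ge\ \frac{G(s,x)z_x}{\sum_{y\in X}G(s,y)z_y}.$$

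See Appendix A.6 for the proof.

From this we obtain a lower bound for finite-memory estimation in which the starting state may be chosen with full knowledge of the parameter.

**Lemma 5.3.** Consider a killed chain with $n$ states, in which each rate is a constant or a constant multiple of $r$. Let $\mu:X\to\mathbb R$, let $\epsilon>0$, and let $S\subseteq X$ have at most $k$ elements. Suppose that for every $r\in J$ there is an $s\in S$ with
$$\sum_xG_r(s,x)(\mu(x)-r)^2\le\epsilon^2\sum_xG_r(s,x). \tag{3}$$
Then
$$n\ \ge\ \frac{r_1\,(|J|-16k\epsilon)}{48}\cdot\frac{\log(1+3k)}{k\epsilon^2}.$$

See Appendix A.7 for the proof. For $k=1$ this has the order of the bound in [11]. Applying it below the cut gives the bound we need.

**Lemma 5.4.** If $32\sqrt2\,m\sigma\le|J|$, then every feasible $m$-state policy satisfies
$$2L(\gamma)+1\ \ge\ \frac{r_1|J|}{192}\cdot\frac{\log(1+3m)}{m^2\sigma^2}.$$

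See Appendix A.8 for the proof.

### 5.2 Asymptotic behaviour of the tradeoff curve

**Lemma 5.5.** For $\lambda\mu$-CHOICE, there is a feasible $m$-state policy with
$$L(\gamma)=\mathcal O\Big(\log\frac1V+\frac{\log2m}{m^2V}\Big).$$

See Appendix A.9 for the proof.

**Observations regarding $\pi(q)$.** The policy uses service rates from a grid of spacing $\epsilon=\Theta(\sqrt V)$. The memory holds the index of the desired grid point modulo $m$. The queue length then only has to select among $\mathcal O(1/d)$ candidates that are $d=m\epsilon$ apart.

Admission control makes $\pi(q)$ decay geometrically on both sides of a peak, while the service rate stays constant around that peak. Peaks that are $\mathcal O(d^{-1}\log m)$ apart make the probability of a wrong candidate $\mathcal O(1/m^2)$, which costs only $\mathcal O(\epsilon^2)$. The total length used is $\mathcal O(d^{-2}\log m)$.

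If the condition of Lemma 5.4 fails, then $m=\Omega(1/\sqrt V)$. Since $m^{-2}\log2m$ is decreasing, we then have $\log(2m)/(m^2V)=\mathcal O(\log(1/V))$, and Lemma 5.1 suffices. Lemmas 5.1, 5.4 and 5.5 therefore give the following.

**Proposition 5.6.** For $\lambda\mu$-CHOICE under C1, with $\rho<1$ fixed, uniformly in $m\ge1$,
$$Q_m^*(V)=\Theta\Big(\log\frac1V+\frac{\log2m}{m^2V}\Big).$$

## 6 Analysis of memoryless policies

For $m=1$, the stationary distributions $\pi(q)\propto b(q)r^q$ form an exponential family. Its Fisher information is $r^{-1}\,d\overline Q/dr$. The Cramér–Rao inequality then turns the cost constraint into a lower bound on the growth of $\overline Q$ with $r$. This bound is asymptotically exact.

**Proposition 6.1.** Under C1, for every $\rho\in(0,1]$,
$$\lim_{V\downarrow0}V\,Q_1^*(V)=\frac12\int_{r_1}^{r_2}r\,c''(r)\,dr .$$
The limit is unchanged if we allow only policies with $p(q)=\rho$ for all $q$ and with $\mu(q)$ non-decreasing.

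See Appendix A.10 for the proof.

Thus the monotone policies considered in [1] are optimal to first order among memoryless policies. Also, without memory, rejecting customers according to the queue length is no better to first order than rejecting them independently.

## 7 Discussion

### 7.1 Memory needed for the known-rate laws

By Proposition 4.3, the order $1/\sqrt V$ is attainable for $\mu$-CHOICE if and only if $m=\Omega(1/\sqrt V)$.

The same threshold governs the order $\log(1/V)$ for $\lambda\mu$-CHOICE. To see that it is necessary, write $m=\delta/\sqrt V$ with $\delta\le1$. The ratio of the second term in Proposition 5.6 to the first is then at least $\delta^{-2}/(2+3\log(1/\delta))$, which is unbounded as $\delta\downarrow0$.

In both problems, therefore, $\frac12\log_2(1/V)$ bits of memory are necessary and sufficient, up to an additive constant.

### 7.2 Finite buffers and the speed of adaptation

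The policies obtained from Lemma 3.3 change their memory state very rarely, using occasional visits to very long queues. Our upper bounds concern stationary averages, and we make no claim about the time needed to reach them. For the quadratic gain in Proposition 5.6, long queues cannot be avoided.

**Proposition 7.1.** If a feasible $m$-state policy has $q\le B$ throughout its closed class, then $m(B+1)=\Omega(1/V)$.

This is the Leighton–Rivest bound in our setting; see Appendix A.11. For example, with $m=\Theta(1/\sqrt V)$ and $\rho<1$, the average queue length can be $\mathcal O(\log(1/V))$, but the buffer must have size $\Omega(1/\sqrt V)$.

## 8 Summary and Conclusions

We have determined how the square-root and logarithmic laws change when a policy with $m$ memory states must serve an interval of arrival rates. The results are collected in Table 1, where $I=\frac12\int_J rc''(r)\,dr$.

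| Control | $m=1$ | General $m$ | $m=\Omega(1/\sqrt V)$ |
|---|---|---|---|
| Service rate ($\rho=1$) | $(I+o(1))/V$ | $\Theta\big(\frac1{\sqrt V}+\frac1{mV}\big)$ | $\Theta\big(\frac1{\sqrt V}\big)$ |
| Service rate and admission ($\rho<1$) | $(I+o(1))/V$ | $\Theta\big(\log\frac1V+\frac{\log2m}{m^2V}\big)$ | $\Theta\big(\log\frac1V\big)$ |

*Table 1: The minimum worst-case average queue length under C1.*

We have not determined the leading constants for $m\ge2$. Piecewise linear costs and nonlinear utilities are also outside the scope of this paper.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.2

Equating the stationary flows between queue lengths $q$ and $q+1$ gives
$$\lambda\,\mathbb E[p;\,Q=q]=\mathbb E[\mu;\,Q=q+1]. \tag{4}$$
Summing over $q$ gives $\mathbb E\mu=\overline U_\lambda\ge r$. Since $c'(r)\geq0$,
$$\mathbb ED(\mu,r)=\overline C_\lambda-c(r)-c'(r)(\mathbb E\mu-r)\le V .$$
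The second claim follows from (2). ∎

### A.2 Proof of Lemma 3.3

The case $m=1$ is trivial, so let $m\ge2$. Write $\pi^i_\lambda(q)=b_i(q)\lambda^q/Z_i(\lambda)$. By regularity, $b_i(q)>0$, the function $Z_i$ is continuous, and $\pi_\lambda^i$ has a geometric tail bound that is uniform on $\Lambda$. A small uniform change in the weights therefore has a small effect in the norm of the lemma. In particular, we may assume that every $w_i$ is positive.

*The policy.* Choose positive continuous functions $g_i$ on $[0,1]$ such that
$$g_i\Big(\frac{\lambda}{1+\lambda}\Big)=\frac{Z_i(\lambda)}{w_i(\lambda)}\qquad\text{for }\lambda\in\Lambda.$$
For an integer $n\geq 1$, set
$$k_i(j+1)=\binom nj\frac{g_i(j/n)}{b_i(j+1)}\qquad(0\le j\le n),$$
and $k_i(q)=0$ for all other $q$. At a departure from $(q,i)$, the memory moves to $i+1$ (modulo $m$) with probability $\delta k_i(q)/\mu_i(q)$. Here $\delta>0$ is small enough that these probabilities are less than one. The memory does not change otherwise.

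The chain is irreducible. Above queue length $n+1$ it behaves as $\gamma_i$, so it is positive recurrent. The flow equations for the sets $\{(q',i):q'>q\}$ give
$$\pi_\lambda(q,i)=\pi_\lambda(n+1,i)\,\frac{\pi_\lambda^i(q)}{\pi^i_\lambda(n+1)}\qquad(q\ge n+1).$$
For fixed $n$, this gives a geometric tail bound that is uniform in $\delta$ and $\lambda$.

*The limit $\delta\downarrow0$.* The flows from $i$ to $i+1$ are all equal, so
$$\sum_q\pi_\lambda(q,i)k_i(q)\quad\text{does not depend on }i. \tag{5}$$
Take any sequence along which $\delta\to0$ and the arrival rate converges to some $\lambda\in\Lambda$. By the tail bound, a subsequence of the stationary distributions converges in the norm of the lemma. The limit solves the balance equations with $\delta=0$, so it has the form $\tilde w_i\pi^i_\lambda(q)$. It also satisfies (5). Hence $\tilde w_i$ is inversely proportional to
$$\sum_q\pi^i_\lambda(q)k_i(q)=\frac{\lambda(1+\lambda)^n}{Z_i(\lambda)}\,(B_ng_i)\Big(\frac\lambda{1+\lambda}\Big),$$
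where $B_ng_i$ is the $n$th Bernstein polynomial of $g_i$. This determines $\tilde w_i$ as a continuous function of $\lambda$. The convergence as $\delta\downarrow0$ is therefore uniform on $\Lambda$.

Finally, $B_ng_i\to g_i$ uniformly as $n\to\infty$, so $\tilde w_i\to w_i$ uniformly. Choose $n$ large and then $\delta$ small. ∎

### A.3 Proof of Lemma 4.1

Since $\rho=1$, feasibility forces $p=1$ on $\mathcal R$. By (4), $\mathbb E[\mu;Q\le q]=\lambda\Pr\{Q\le q-1\}$. By Lemma 3.2,
$$\lambda\Pr\{Q=q\}=\mathbb E[\lambda-\mu;\,Q\le q]\le\sigma. \tag{6}$$

Let $L=L(\gamma)$, which we may assume is finite, and put
$$A_\lambda=\{(q,i):\ q\le4L,\ |\mu(q,i)-\lambda|<2\sigma\}.$$
The inequalities of Markov and Chebyshev give $\pi_\lambda(A_\lambda)\ge1/2$. By (6), $A_\lambda$ contains states with at least $\lambda_1/(2\sigma)$ different queue lengths. This proves the first bound.

There are at least $|\Lambda|/(4\sigma)$ points of $\Lambda$ with spacing $4\sigma$. Their sets $A_\lambda$ are disjoint, and together they contain at most $m(4L+1)$ states. This proves the second bound. ∎

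### A.4 Proof of Lemma 4.2

Consider a positive recurrent birth-death chain with constant birth rate $r$. Detailed balance gives, for bounded $g$,
$$\mathbb E[(\mu(Q)-r)g(Q)]=r\,\mathbb E[g(Q+1)-g(Q)]. \tag{7}$$
In particular, $\mathbb E\mu=r$.

Take $\mu(q)=\nu q/(q+k)$, with $\nu>\lambda$ and an integer $k\ge2$, and put $t=\lambda/\nu$. Then
$$\pi(q)=\binom{q+k}qt^q(1-t)^{k+1},\qquad \mathbb EQ=\frac{(k+1)\lambda}{\nu-\lambda}.$$
The identity $\binom{q+k}q\frac{k(k-1)}{(q+k)(q+k-1)}=\binom{q+k-2}q$ shows that
$$\mathbb E\frac{k(k-1)}{(Q+k)(Q+k-1)}=(1-t)^2 .$$
So (7), with $g=\mu$, gives
$$\mathbb E(\mu-\lambda)^2=\lambda\nu\,\mathbb E\frac{k}{(Q+k)(Q+k+1)}\le\frac{(\nu-\lambda)^2}{k-1}. \tag{8}$$

Let $m'=\min\{m,\lceil V^{-1/2}\rceil\}$, $d=|\Lambda|/m'$ and $\epsilon^2=V/(2a_2)$. For $1\le i\le m'$, put $v_i=\lambda_1+(i-\frac12)d$. Choose a continuous partition of unity $(w_i)$ on $\Lambda$, with $w_i$ supported on $|\lambda-v_i|\le d$. Let $\gamma_i$ admit every customer and use the service rates above, with
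$$\nu_i=\min\{v_i+2d,\ r_{max}\},\qquad k=1+\lceil9d^2/\epsilon^2\rceil .$$

On the support of $w_i$ we have $\min\{d,r_{max}-\lambda_2\}\le\nu_i-\lambda\le3d$. There, by (2) and (8), $\gamma_i$ has excess cost at most $V/2$. Its average queue length is
$$\mathcal O\Big(\frac1d+\frac d{\epsilon^2}\Big)=\mathcal O\Big(\frac1{\sqrt V}+\frac1{mV}\Big).$$

To make $\gamma_i$ regular, change its service rate to $r_{max}$ for $q>q_0$. This only decreases the unnormalized stationary weights beyond $q_0$. As $q_0\to\infty$, its effect on $\overline C_\lambda$ and $\overline Q_\lambda$ therefore tends to zero, uniformly on the support of $w_i$.

Take $q_0$ large and apply Lemma 3.3 with $\eta$ small. The resulting policy admits every customer, has excess cost at most $V$, and satisfies the stated bound. ∎

### A.5 Proof of Lemma 5.1

Take $\lambda=\lambda_1$, and let $P(q)=\Pr\{Q\le q\}$. By Lemma 3.2, $\Pr\{\mu<r_1/2\}\le\beta$, where $\beta=4\sigma^2/r_1^2$. By (4), for $q\ge-1$,
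$$\frac{r_1}2\big(P(q+1)-\beta\big)\le\mathbb E[\mu;\,Q\le q+1]\le\lambda_1P(q).$$
Thus $P(q+1)\le(2/\rho)P(q)+\beta$. Since $P(-1)=0$ and $2/\rho\ge2$, we get $P(q)\le\beta(2/\rho)^{q+1}$. Markov's inequality gives $P(\lfloor2L(\gamma)\rfloor)\ge1/2$, and the claim follows. ∎

### A.6 Proof of Lemma 5.2

A polynomial is *stable* if it is identically zero, or if it does not vanish when all its variables have positive imaginary part. It is *multi-affine* if it has degree at most one in each variable. We use four known facts.

- **(F1)** If $A_1,\dots,A_k$ are positive semidefinite, then $\det(\sum_jt_jA_j)$ is stable [14].
- **(F2)** A homogeneous stable polynomial remains stable under differentiation, under setting a variable to zero, and under deleting all monomials that are not multi-affine [14].
- **(F3)** A real multi-affine stable polynomial $f$ satisfies $\partial_if\,\partial_jf\ge f\,\partial_i\partial_jf$ at all real points [15, Theorem 5.6].
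- **(F4)** For a killed chain, the tree formula for the Green function [16] is
$$G(s,x)=\frac{\sum_{F\in\mathcal F(\{s\}),\ \operatorname{rt}(F)=\{x\}}a(F)}{\sum_{F\in\mathcal F(\emptyset)}a(F)}.$$

The right half-plane is used in [14]. For homogeneous polynomials, this is equivalent to our definition.

For $S'\subseteq S$, define
$$\Phi_{S'}(t)=\sum_{F\in\mathcal F(S')}a(F)\prod_{x\in X\setminus\operatorname{rt}(F)}t_x .$$
This polynomial is not zero. Indeed, there is a spanning tree directed towards $\partial$, and deleting its edges out of $S'$ gives a member of $\mathcal F(S')$.

Now ignore the directions of the edges. Give an edge $e$ that starts at $x$ the weight $a_et_x$. For each $s\in S$, add an edge between $s$ and $\partial$ with weight $y_s$. By Kirchhoff's theorem, the total weight of the spanning trees of this multigraph is the determinant of its Laplacian with the row and column of $\partial$ removed. That matrix is a linear combination of positive semidefinite matrices, with coefficients $t_x$ and $y_s$. By (F1), its determinant is a homogeneous stable polynomial.

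Consider the spanning trees whose added edges are exactly those at $S'$. Removing these edges gives a bijection to the forests that have exactly one vertex of $S'\cup\{\partial\}$ in each component. The monomial of such a tree is multi-affine precisely when no vertex has two outgoing edges in the forest. By (F2), the polynomial
$$\sum_{S'\subseteq S}\Phi_{S'}(t)\prod_{s\in S'}y_s$$
is therefore stable.

Fix $S'\subset S$ and $s'\in S\setminus S'$. Differentiate in $y_s$ for each $s\in S'$, and set all the remaining $y$-variables except $y_{s'}$ to zero. By (F2), $\Phi_{S'}+y_{s'}\Phi_{S'\cup\{s'\}}$ is stable. Apply (F3) to the variables $t_x$ and $y_{s'}$, at $y_{s'}=0$ and positive $t$. This gives
$$\frac{t_x\,\partial_{t_x}\Phi_{S'}}{\Phi_{S'}}\ \ge\ \frac{t_x\,\partial_{t_x}\Phi_{S'\cup\{s'\}}}{\Phi_{S'\cup\{s'\}}}.$$

Put $t_y=1/z_y$ for all $y\in X$. The two sides are then the probabilities that $x$ is *not* a root, for the random forests of the lemma on $\mathcal F(S')$ and on $\mathcal F(S'\cup\{s'\})$. So the probability that $x$ is a root is non-decreasing in $S'$. For $S'=\{s\}$, (F4) shows that it equals $G(s,x)z_x/\sum_yG(s,y)z_y$. ∎

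### A.7 Proof of Lemma 5.3

We apply Lemma 5.2 with weights $z_x$ that move with $r$, and compare two estimates for the curvature of the logarithm of the total forest weight.

*The weights.* Put $\Delta=2\epsilon$ and $\beta=\log(1+3k)/(3k)$. Define $h$ on $[0,\infty)$ by $h(0)=0$ and
$$h'(u)=\begin{cases}u,&0\le u\le1,\\ 1-\dfrac{u-1}{4k},&1\le u\le4k+1,\\ 0,&u\ge4k+1.\end{cases}$$
Let $H(y)=\beta\,h(|y|/\Delta)$. This function is continuously differentiable, with $|H'|\le\beta/\Delta$. Except at finitely many points,
$$H''(y)=\frac\beta{\Delta^2}\ \ \text{for }|y|<\Delta,\qquad H''(y)\ge-\frac{\beta}{4k\Delta^2}\ \ \text{otherwise}. \tag{9}$$
We have $0\le h(u)\le\min\{u,3k\}$. The concavity of the logarithm then gives $\beta h(u)\le\log(1+u)$. Hence
$$e^{H(y)}\ge1\ \ \text{for all }y,\qquad e^{H(y)}\le\frac{2y^2}{\Delta^2}\ \ \text{for }|y|\ge\Delta. \tag{10}$$

For $F\in\mathcal F(S)$, write $a(F)=\alpha(F)r^{K(F)}$, where $\alpha(F)$ does not depend on $r$. Since $F$ has at most $n$ edges, $0\le K(F)\le n$. Define
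$$\varphi_F(r)=\log\alpha(F)+K(F)\log r+\sum_{x\in\operatorname{rt}(F)}H(\mu(x)-r),\qquad f(r)=\log\sum_{F\in\mathcal F(S)}e^{\varphi_F(r)} .$$
Let $\mathbf E_r$ denote expectation when $F$ has probability $e^{\varphi_F(r)-f(r)}$. This is the distribution of Lemma 5.2 with $z_x=e^{H(\mu(x)-r)}$.

*Roots near $r$.* Fix $r$, and let $A=\{x:|\mu(x)-r|<\Delta\}$. Choose $s$ as in (3), and let $\nu$ be the probability distribution proportional to $G_r(s,\cdot)$. By (3), (10) and Chebyshev's inequality,
$$\sum_{x\in A}\nu(x)z_x\ge\frac34,\qquad\sum_{x\notin A}\nu(x)z_x\le\frac{2\epsilon^2}{\Delta^2}=\frac12 .$$
Summing Lemma 5.2 over $x\in A$ gives $\mathbf E_r|\operatorname{rt}(F)\cap A|\ge1/2$. There are at most $k$ roots in all. So, by (9), for all but finitely many $r$,
$$\mathbf E_r\sum_{x\in\operatorname{rt}(F)}H''(\mu(x)-r)\ge\frac\beta{\Delta^2}\Big(\frac12-\frac14\Big)=\frac\beta{4\Delta^2}.$$

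*Curvature.* The function $f$ is continuously differentiable and piecewise smooth. At its smooth points,
$$f''=\mathbf E_r\varphi_F''+\operatorname{Var}_r(\varphi_F')\ \ge\ -\frac n{r^2}+\frac\beta{4\Delta^2}.$$
Integrating over $J$ gives
$$f'(r_2)-f'(r_1)\ge\frac{\beta|J|}{4\Delta^2}-\frac n{r_1}+\frac n{r_2}.$$
On the other hand, $f'=\mathbf E_r\big[K(F)/r-\sum_{x\in\operatorname{rt}(F)}H'(\mu(x)-r)\big]$, so
$$f'(r_2)-f'(r_1)\le\frac n{r_2}+\frac{2k\beta}\Delta .$$
Comparing the two bounds gives $n\ge r_1\beta(|J|-8k\Delta)/(4\Delta^2)$. Substituting the values of $\beta$ and $\Delta$ completes the proof. ∎

### A.8 Proof of Lemma 5.4

Let $L=L(\gamma)$, which we may assume is finite, and let $X=\{(q,i)\in\mathcal R:q\le2L\}$. Then $|X|\le m(2L+1)$, and $\pi_\lambda(X)\ge1/2$ for every $\lambda$.

Let $S$ consist of the states of $X$ that have the largest queue length in $X$. Then $|S|\le m$, and every transition from $\mathcal R\setminus X$ into $X$ ends in $S$.

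Among the transitions that start in $X$, discard self-loops, and redirect to $\partial$ those that end in $S$ or outside $X$. The class $\mathcal R$ is irreducible, and it has at least two states because the throughput is positive. So $\partial$ is reachable from every state of $X$, and we obtain a killed chain. Its graph does not depend on $\lambda$.

Let $M$ be the negative of its generator on $X$, so that $G_r=M^{-1}$. The balance equations of the original chain at the states of $X$ read $\pi_\lambda|_X\,M=b$. Here $b(s)\ge0$ is the stationary flow into $s$ for $s\in S$, and $b=0$ outside $S$. Thus
$$\pi_\lambda(x)=\sum_{s\in S}b(s)G_r(s,x)\qquad(x\in X). \tag{11}$$

By Lemma 3.2,
$$\sum_{x\in X}\pi_\lambda(x)(\mu(x)-r)^2\le\sigma^2\le2\sigma^2\pi_\lambda(X).$$
By (11), some $s\in S$ therefore satisfies (3) with $\epsilon^2=2\sigma^2$.

Apply Lemma 5.3 with $k=m$. The hypothesis on $m$ gives $|J|-16m\epsilon\ge|J|/2$, so
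$$m(2L+1)\ge\frac{r_1|J|\log(1+3m)}{192\,m\sigma^2}.\qquad∎$$

### A.9 Proof of Lemma 5.5

If $m<8$, admit each customer with probability $\rho$, and apply Lemma 4.2 with one memory state to the interval $J$. This gives $\mathcal O(1/V)$, as required. From now on, let $m\ge8$.

Put $\epsilon^2=V/(2c'(r_2)+13a_2)$. Fix $d_0\in(0,1]$ such that
$$d_0\le r_1/3,\qquad r_2+d_0\le r_{max},\qquad\rho(1+d_0/r_1)\le1 .$$
The last condition uses $\rho<1$. Take $V$ small enough that $8\epsilon\le d_0$. Set $m'=\min\{m,\lfloor d_0/\epsilon\rfloor\}$ and $d=m'\epsilon$, so that $8\epsilon\le d\le d_0$.

Let $\phi=r_2/(r_2+d/4)$. Let $T$ and $T_0$ be the least positive integers such that
$$\phi^T\le\frac1{48m'^2},\qquad\phi^{T_0}\le\frac{\epsilon^2}{8r_{max}^2}.$$
Then $T=\mathcal O(d^{-1}\log m')$ and $T_0=\mathcal O(d^{-1}\log(1/\epsilon))$.

*The memoryless policies.* Fix $i\in\{1,\dots,m'\}$. Let $v_0<\dots<v_N$ be the points of $i\epsilon+d\mathbb Z$ in $[r_1-d,r_2+d]$. Then $N=\mathcal O(1/d)$ and $v_N>r_2$. Put $q_{-1}=0$ and $q_j=T_0+2jT$ for $0\le j\le N$. For $q\ge1$, define
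$$\tau(q)=\begin{cases}v_j-d/2,&q_{j-1}<q\le q_j,\ \ 0\le j\le N,\\ v_N+d/2,&q>q_N.\end{cases}$$

For $q\ge1$, the policy $\gamma_i$ serves at rate $\mu(q)=v_j$, where $q_j$ is the nearest of $q_0,\dots,q_N$ to $q$. Ties go to the smaller index. Its admission probabilities are
$$p(q-1)=\rho\,\mu(q)/\tau(q).$$
We have $|\mu(q)-\tau(q)|=d/2$ and $\tau(q)\ge r_1/2$. So the choice of $d_0$ ensures that $0<p\le1$ and $\mu\le r_{max}$. Detailed balance gives
$$\pi(q)/\pi(q-1)=r/\tau(q).$$
Since $v_N>r_2$, the policy is regular.

*Their performance.* Suppose that $r\in J$ and $|r-v_j|\le2\epsilon$. Since $2\epsilon\le d/4$, we have $\tau(q)\le r-d/4$ for $q\le q_j$, and $\tau(q)\ge r+d/4$ for $q>q_j$. Each step away from $q_j$ thus multiplies $\pi$ by at most $\phi$. It follows that, for integers $l\ge0$,
$$\Pr\{Q\ge q_j+l\}\le\phi^l,\qquad\Pr\{Q\le q_j-l\}\le\phi^l .$$

If $Q\ge1$ and $|\mu(Q)-v_j|\ge ld$ with $l\ge1$, then $|Q-q_j|\ge(2l-1)T\ge lT$. Treating $Q=0$ separately, we obtain
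$$\mathbb E(\mu-v_j)^2\le r_{max}^2\phi^{T_0}+2d^2\sum_{l\ge1}(2l-1)\phi^{lT}\le\frac{\epsilon^2}8+6d^2\phi^T\le\frac{\epsilon^2}4. \tag{12}$$
Also, using $\log(1/\epsilon)\le\log m'+1/d$,
$$\mathbb EQ\le T_0+2NT+\frac{4r_2}d=\mathcal O\Big(\frac{\log m'}{d^2}\Big). \tag{13}$$

*The mixture.* Every point $v\in\epsilon\mathbb Z$ within $2\epsilon$ of $J$ is a service rate of exactly one $\gamma_i$. Call that policy $\gamma(v)$.

For $r\in J$, let $\mathcal M_\pm(r)$ be the mixture that gives $\gamma(v)$ the weight $(1-|r\pm\epsilon-v|/\epsilon)^+$. These weights sum to one, give $v$ the mean $r\pm\epsilon$, and vanish unless $|v-r|\le2\epsilon$. By (12), the mean service rates $U_\pm(r)$ of the two mixtures satisfy
$$U_-(r)\le r-\epsilon/2,\qquad U_+(r)\ge r+\epsilon/2 .$$

As $\epsilon\le1/2$, there is a unique convex combination of $\mathcal M_-(r)$ and $\mathcal M_+(r)$ whose throughput is $r+\epsilon^2$. Its weights on $\gamma_1,\dots,\gamma_{m'}$ are continuous in $r$. By (12), every policy with positive weight has $\mathbb E(\mu-r)^2\le(5\epsilon/2)^2$. So, by (2), the cost of the combination is at most
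$$c(r)+c'(r)\epsilon^2+\tfrac{25}4a_2\epsilon^2\le c(r)+V/2 .$$

Both constraints in (1) hold with a margin that is uniform in $r$. Lemma 3.3, with $\eta$ small, therefore gives a feasible $m'$-state policy that satisfies the order bound in (13).

If $m'=m$, that bound is $\mathcal O(\log(m)/(m^2V))$. Otherwise $d\ge d_0/2$, and it is $\mathcal O(\log(1/V))$. ∎

### A.10 Proof of Proposition 6.1

Let $I=\frac12\int_Jrc''(r)\,dr$. In this proof, implied constants may also depend on the auxiliary function $\omega$.

*Lower bound.* Let $\omega$ be continuously differentiable, with $0\le\omega(r)<rc''(r)/2$ on $J$. By C1, and because $D(\mu,r)$ increases as $\mu$ moves away from $r$, there is a $\delta>0$ such that
$$D(\mu,r)\ge\frac{\omega(r)}r\min\{(\mu-r)^2,\delta^2\}\qquad\text{for }\mu\in[0,r_{max}],\ r\in J.$$
Let $\chi(y)=\delta\tanh(y/\delta)$. Then $|\chi(y)|\le\min\{|y|,\delta\}$ and $\chi'(y)\ge1-y^2/\delta^2$.

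Take a feasible memoryless policy with $L(\gamma)$ finite, and put $g(r)=\mathbb E\chi(\mu-r)$. Lemma 3.2 gives
$$|g|\le\sigma,\qquad\mathbb E\chi'(\mu-r)\ge1-\frac{\sigma^2}{\delta^2},\qquad\frac{\omega(r)}r\,\mathbb E\chi(\mu-r)^2\le V. \tag{14}$$

The stationary distribution has the form $\pi(q)\propto b(q)r^q$, and the series converges at $r_2$. We may therefore differentiate term by term for $r<r_2$. This gives $r\,d\overline Q/dr=\operatorname{Var}Q$, and
$$\psi(r):=\frac1r\operatorname{Cov}\big(\chi(\mu-r),Q\big)=g'(r)+\mathbb E\chi'(\mu-r).$$
The Cauchy–Schwarz inequality and (14) give $\omega\psi^2\le V\,d\overline Q/dr$. Since $\psi^2\ge2\psi-1$,
$$V L(\gamma)\ge\int_J\omega\,(2\psi-1)\ge\Big(1-\frac{2\sigma^2}{\delta^2}\Big)\int_J\omega+2\int_J\omega g' .$$
Integration by parts shows that the last term is $\mathcal O(\sigma)$ in absolute value, uniformly over policies. Hence $\liminf_{V\downarrow0}VQ_1^*(V)\ge\int_J\omega$. This integral can be made arbitrarily close to $I$.

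*Upper bound.* Fix $\eta>0$. Choose a positive continuous $\omega$ on $[0,r_{max}]$, with $\omega(r)>rc''(r)/2$ on $J$ and with total integral at most $I+\eta$. Let $W(v)=\int_0^v\omega$, and use the policy
$$p(q)=\rho,\qquad\mu(q)=W^{-1}\big(\min\{Vq,\,W(r_{max})\}\big).$$
Its throughput is $r$. It serves at rate $r_{max}>r_2$ whenever $q\ge(I+\eta)/V$, so $L(\gamma)\le(I+\eta)/V+\mathcal O(1)$.

It remains to check the cost constraint. All the following estimates are uniform in $r\in J$. The increments $\mu(q+1)-\mu(q)$ are $\mathcal O(V)$. Applying (7) first with $g=\mu$ and then with $g=(\mu-r)^3$ gives
$$\mathbb E(\mu-r)^2=\mathcal O(V),\qquad\mathbb E(\mu-r)^4=\mathcal O(V^2).$$
In particular, $\mu(Q)\to r$ in probability.

Whenever $\mu(q+1)<r_{max}$, the increment equals $V/\omega(\xi)$ for some $\xi\in[\mu(q),\mu(q+1)]$. So (7) also gives
$$\mathbb E(\mu-r)^2=V\Big(\frac r{\omega(r)}+o(1)\Big).$$

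By the uniform continuity of $c''$, for each $\zeta>0$ there is a constant $C_\zeta$ such that
$$D(\mu,r)\le\big(\tfrac12c''(r)+\zeta\big)(\mu-r)^2+C_\zeta(\mu-r)^4 .$$
Since $\zeta$ is arbitrary,
$$\overline C_\lambda-c(r)=\mathbb ED(\mu,r)\le V\Big(\frac{rc''(r)}{2\omega(r)}+o(1)\Big).$$
For small $V$, this is at most $V$ for every $r\in J$. Letting $\eta\downarrow0$ completes the proof. ∎

### A.11 Proof of Proposition 7.1

Take $X=\mathcal R$, which has at most $m(B+1)$ states. Choose any $s\in X$, and redirect all transitions into $s$ to $\partial$. As in (11), $\pi_\lambda$ is proportional to $G_r(s,\cdot)$. By Lemma 3.2, condition (3) holds with $S=\{s\}$ and $\epsilon=\sigma$. Lemma 5.3, with $k=1$, gives $m(B+1)=\Omega(1/V)$. ∎
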